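# Exact Bounds on the Damage Caused by Sophisticated Adversaries in Crowdsourced Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many tasks $k$ colluding adversaries can cause to be mislabeled when honest workers answer correctly along an arbitrary assignment graph. Let $f(j)$ be the largest number of tasks whose honest labels all come from one set of $j$ workers. Jagabathula, Subramanian and Venkataraman showed that every aggregation rule can be forced to make $f(k)/2$ errors. Their hard-penalty rule makes at most $d_1+\dots+d_{2k}$, where $d_1\ge d_2\ge\cdots$ are the degrees of an optimal semi-matching. The ratio of these bounds can be arbitrarily large.

We give a polynomial-time rule, told neither $k$ nor the honest graph, whose worst-case expected number of errors is exactly $\max\{f(k-1),f(k)/2\}$. For every graph and every $k$, this is the minimum over all rules that are error-free whenever each task has more honest labels than there are adversaries. We also prove those authors' conjecture that the hard-penalty rule makes at most $d_1+\dots+d_k$ errors, and give a one-parameter rule that halves this bound in expectation. Finally, we extend constant-factor optimality to honest workers who make boundedly many mistakes, on graphs of bounded task degree.

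**Keywords:** Crowdsourcing, Adversary, Minimax, Semi-matching, Critical independent set

## 1. Introduction

Crowdsourcing platforms and rating sites infer the label of an item from the reports of several people. On an open platform, an attacker can register fake identities, read the existing reports, and choose where to lie and where to build credibility by telling the truth. The operator usually has no control over who reports on what. A useful guarantee must therefore cover every attack and every pattern of honest participation.

Jagabathula, Subramanian and Venkataraman (2014, 2016), henceforth JSV, formalized this setting and called such attackers *sophisticated adversaries*. They proved a lower bound on the number of affected tasks for all aggregation rules, and an upper bound for their hard-penalty rule. They showed that the two agree up to a constant when certain semi-matching degrees are all distinct, and conjectured a sharper upper bound. Their work leaves open how much damage is unavoidable on a general graph.

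We answer this question for the rules that we call *sound*: those that make no error when every task has more honest labels than there are adversaries in total. Majority voting is sound, and so is any rule that always stays within a finite factor of the JSV lower bound. It turns out that a single efficient rule is the best sound rule on all instances at once.

### 1.1 Main contributions

Write $L=f(k)/2$ for the JSV lower bound and $D_j=d_1+\dots+d_j$, so that their upper bound is $D_{2k}$. We always have $f(j)\le D_j$.

**Algorithmic contributions.** We give three polynomial-time algorithms. The *surplus filter* selects mutually consistent workers and has no parameters. *Priced aggregation* solves a linear program with one parameter. The *credit filter* tolerates mistakes by honest workers.

**Theoretical contributions.**

1. *The exact optimum.* The worst-case expected error of the surplus filter is $\max\{f(k-1),f(k)/2\}\le 2L$. No sound rule does better on any graph, for any $k$ (Theorems 3 and 4). This holds for any number of label classes.
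2. *The conjecture of JSV.* The hard-penalty rule makes at most $D_k$ errors, and can be forced to make $D_{k-1}-2(k-1)$ (Theorem 5). It can thus be worse than the surplus filter by an unbounded factor (Example 6).
3. *Rules tailored to the instance.* With a suitable parameter, priced aggregation makes at most $D_k/2$ errors in expectation. It attains $L$ wherever $f$ touches its concave majorant (Theorem 7 and Corollary 8).
4. *Imperfect honest workers.* Suppose honest workers have known allowances of mistakes and each task has at most $r$ honest labels. Then the credit filter is within a factor $10r^2$ of every rule (Theorem 9).

### 1.2 Related Work

**Adversarial crowdsourcing.** The closest result is Theorem 15 of JSV (2016), whose numbering we use throughout. We know of no later improvement of it. Ghosh et al. (2011) and Karger et al. (2013) tolerate a small fraction of adversaries on random assignments. Steinhardt et al. (2016) find high-quality items using some trusted ratings. Kleindessner and Awasthi (2018) estimate error rates on dense assignments when almost half the workers are adversarial. Ma and Olshevsky (2020) recover worker skills under a robustness condition on the interaction graph. These results do not give the worst-case number of errors on an arbitrary graph.

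**Disagreement graphs.** Two parties that disagree cannot both be correct, so a matching of disagreements charges discarded honest parties to faulty ones. This idea is classical; see Ben-Or et al. (1993) and Jin et al. (2018). Konstantinidis et al. (2022) detect faulty machines by enumerating maximum cliques of an agreement graph. There the assignment is designed by the operator and also binds the adversaries.

**Combinatorial tools.** The surplus filter uses the decomposition of Nemhauser and Trotter (1975), in the form of the smallest critical independent set (Zhang, 1990; Levit and Mandrescu, 2011). Removal of odd cycles and gradual reduction of weights come from Bar-Yehuda and Even (1985). The accounting in the credit filter also resembles filtering in robust statistics (Diakonikolas et al., 2016). We use the cost-reducing paths of Harvey et al. (2003) and the level-set extension of Lovász (1983).

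## 2. Setup

Each task $t$ in a set $\mathcal T$ of $m$ tasks has a true label $y_t\in\{-1,+1\}$. A set $W$ of $n$ workers produces a response matrix $\mathcal L\in\{-1,0,+1\}^{W\times\mathcal T}$, where $0$ means no response. Let $\mathcal T_w$ be the set of tasks labeled by $w$, and $W_t^s$ the set of workers who give $t$ the label $s$.

**Worker model.** The workers consist of an honest set $H$ and a set $A$ of $k<|H|$ adversaries. The *honest graph* $\mathcal B_H$ joins each task $t$ to the set $N(t)\subseteq H$ of honest workers who label it. We assume $N(t)\neq\emptyset$, as is needed for a semi-matching to exist. Except in Sections 3.3 and 4.4, honest labels are correct, as in Theorems 12 and 15 of JSV. The adversaries know $y$, $\mathcal B_H$ and the rule. Their strategy $\sigma$ is an arbitrary choice of their $k$ rows.

**Rules.** A *rule* $R$ maps response matrices of any size to random label vectors $\hat y$. Permuting rows must leave the distribution of $\hat y$ unchanged, and permuting columns must permute it accordingly. The guarantees for our algorithms hold for every ordering of the input, so an initial random shuffle makes them rules. Define
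$$\mathrm{Aff}(R,\mathcal B_H,k)=\max_{y,\sigma}\ \mathbb E\,\bigl|\{t:\hat y_t\ne y_t\}\bigr|.$$

**Problem 1** *Find an efficient rule that makes $\mathrm{Aff}(R,\mathcal B_H,k)$ as small as possible for all $\mathcal B_H$ and $k$.*

**Definition 2 (Sound rules)** *A rule is* sound *if $\mathrm{Aff}(R,\mathcal B_H,k)=0$ for all $\mathcal B_H$ and $k\ge0$ such that $|N(t)|>k$ for every task $t$.*

**Graph parameters.** For $S\subseteq H$ and $0\le j\le|H|$, put
$$e(S)=|\{t:N(t)\subseteq S\}|,\qquad f(j)=\max_{|S|\le j}e(S).$$
The condition on the instance in Definition 2 is equivalent to $f(k)=0$.

A *semi-matching* assigns each task to one adjacent worker, its *owner*. The *load* $\ell(w)$ is the number of tasks that $w$ owns. A semi-matching is *optimal* if it minimizes the cost $\sum_w\ell(w)(\ell(w)+1)/2$. All optimal semi-matchings of a graph have the same sorted sequence of loads (JSV, Lemma 24). For $\mathcal B_H$ we write it as $d_1\ge d_2\ge\cdots$, with $d_i=0$ for $i>|H|$. Every task counted by $e(S)$ has its owner in $S$, so
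$$e(S)\le D_{|S|}\qquad\text{and}\qquad f(j)\le D_j.\tag{1}$$

**The hard-penalty rule** (JSV, Algorithm 3). Unanimous tasks receive their common label. Every other task $t$ is split into copies $t^+$ and $t^-$, adjacent to $W_t^+$ and $W_t^-$ respectively. The rule computes an optimal semi-matching of the copies. It outputs the sign of the copy whose owner has the smaller load, breaking ties at random.

Theorem 15 of JSV bounds the errors of this rule by $D_{2k}$. It gives the bound $D_k$ if at most one adversary ever answers correctly, and an attack that affects $D_{k-1}/2$ tasks. JSV conjecture that $D_k$ holds without the restriction.

## 3. Aggregation Algorithms

### 3.1 Surplus filter

The *disagreement graph* $G$ has vertex set $W$ and joins two workers who label some task differently. Honest workers form an independent set in $G$.

For $X\subseteq W$, let $\Gamma(X)$ be the set of vertices with a neighbor in $X$. The *surplus* of $X$ is $\mathrm{sur}(X)=|X|-|\Gamma(X)|$. One set of maximum surplus is contained in all the others. It is independent and can be found by bipartite matching (Lemma 11).

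**Algorithm 1** SURPLUS FILTER

1. Compute the smallest set $Z$ of maximum surplus. Put $Y=W\setminus(Z\cup\Gamma(Z))$.
2. If $G[Y]$ is bipartite, partition $Y$ into independent sets $Y_1,Y_2$. Choose $I\in\{Y_1,Y_2\}$ by a fair coin.
3. Otherwise, delete from $G[Y]$ the vertices of one odd cycle, and then the endpoints of a maximal matching of the remaining graph. Let $I$ be the set of vertices left.
4. **Output:** trust the workers in $Z\cup I$. A task labeled by a trusted worker receives that label. Other tasks receive arbitrary labels.

The set $Z\cup I$ is independent, so trusted workers never disagree.

### 3.2 Priced aggregation

This algorithm hedges between competing explanations of the data. Its parameter $\lambda\ge0$ is a price per worker, measured in tasks. Define two polytopes, with all variables in $[0,1]$:
$$\mathcal P=\{(p,u,\rho):\ p_t^++p_t^-=1,\ \ u_t^s\le\rho_w\ \text{ for all }t,\ s,\ w\in W_t^s\},$$
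$$\mathcal Q=\{(q,x):\ q_t^++q_t^-=1,\ \ q_t^{-s}\le x_w\ \text{ for all }t,\ s,\ w\in W_t^s\}.$$
A point of $\mathcal Q$ is a fractional explanation: $q$ describes the truth and $x$ the adversaries. In $\mathcal P$, the vector $p$ is the output distribution and $(u,\rho)$ certifies its accuracy. Put
$$\Psi=\sum_t\sum_{s=\pm1}q_t^s\bigl(2p_t^{-s}-u_t^s\bigr)+\lambda\sum_w\bigl((1-x_w)\rho_w-x_w\bigr).$$

**Algorithm 2** PRICED AGGREGATION

1. Find $(p,u,\rho)\in\mathcal P$ minimizing $\max_{\mathcal Q}\Psi$.
2. **Output:** give task $t$ the label $s$ with probability $p_t^s$.

The function $\Psi$ is affine in each of its two groups of variables. Dualizing the inner maximum therefore turns Step 1 into one linear program of polynomial size.

### 3.3 Credit filter

Now suppose that an honest worker $w$ may make up to $b_w=\beta(|\mathcal T_w|)$ mistakes, where $\beta$ is a known function with nonnegative integer values.

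A *dispute* is a task together with two workers who label it differently. Given weights $\omega$ on disputes, let $\omega(w,t)$ be the total weight of the disputes on $t$ that involve $w$. Put $\omega(w)=\sum_t\omega(w,t)$. The algorithm takes an integer $c\ge3$. It looks for disputes spread over so many tasks that honest mistakes cannot explain most of their weight.

**Algorithm 3** CREDIT FILTER

1. Give each worker credit $1$. A worker is *live* while her credit is positive.
2. Look for weights $\omega\ge0$, of total $1$, on the disputes between live workers such that
$$c\,b_w\,\omega(w,t)\le\omega(w)\qquad\text{for all live }w\text{ and all }t\in\mathcal T_w.\tag{2}$$
If they exist, subtract $\varepsilon\,\omega(w)$ from the credit of each $w$, using the largest $\varepsilon$ that keeps all credits nonnegative, and repeat Step 2.
3. Otherwise, find $z_{wt}\ge0$, for live $w$ and $t\in\mathcal T_w$, such that every dispute $(t,\{v,w\})$ between live workers satisfies
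$$(c\,b_vz_{vt}-z_v)+(c\,b_wz_{wt}-z_w)\ge1,\qquad\text{where }z_w=\textstyle\sum_{t'}z_{wt'}.\tag{3}$$
Discard the label of $w$ on $t$ whenever $c\,b_wz_{wt}>z_w$.
4. **Output:** use the remaining labels of live workers. Tasks with no such label receive arbitrary labels.

Appendix A.5 shows that Steps 3 and 4 are well defined.

## 4. Theoretical Results

Throughout, $\mathcal B_H$ is arbitrary and $1\le k<|H|$. All proofs are in Appendix A.

### 4.1 The best sound rule

#### 4.1.1 Lower bound

Define
$$V(\mathcal B_H,k)=\max\Bigl\{f(k-1),\ \tfrac12f(k)\Bigr\}.$$

**Theorem 3 (Lower bound for sound rules)** *There is an honest graph $\mathcal B'$, in which every task has at least $k$ honest labels, such that every rule $R$ satisfies*
$$\mathrm{Aff}(R,\mathcal B_H,k)+\mathrm{Aff}(R,\mathcal B',k-1)\ge f(k-1).$$
*Every sound rule satisfies $\mathrm{Aff}(R,\mathcal B_H,k)\ge V(\mathcal B_H,k)$.*

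The attack of JSV creates a tie with $k$ honest workers and wins half of their tasks. The new attack outnumbers $k-1$ honest workers and wins all of theirs. The first inequality also applies to unsound rules. Each error saved below $f(k-1)$ costs an error on an instance where majority voting is perfect.

#### 4.1.2 Accuracy of the surplus filter

The following is our main result.

**Theorem 4 (Exact optimality)** *The surplus filter $R^*$ is sound, runs in polynomial time, and never makes more than $f(k)$ errors. For every $\mathcal B_H$ and $k$,*
$$\mathrm{Aff}(R^*,\mathcal B_H,k)=\min_{R\ \mathrm{sound}}\mathrm{Aff}(R,\mathcal B_H,k)=\max\Bigl\{f(k-1),\ \tfrac12f(k)\Bigr\}.$$
*The same holds when labels come from any finite set with at least two elements.*

A task can be wrong only if none of its honest workers is trusted. We show that the filter distrusts at most $k-1$ honest workers, except in one case. In that case the coin decides between two disjoint groups of honest workers, of total size at most $k$.

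Since $V\le2L$, the filter is also within a factor $2$ of every rule, including unsound rules designed for the given graph and $k$. No rule can guarantee a smaller multiple of $L$ on all instances. Such a rule would be sound, and $V=2L>0$ when each task has its own pair of honest workers and $k\ge3$ is odd.

### 4.2 The hard-penalty rule

**Theorem 5 (The conjecture of JSV)** *The following hold for the hard-penalty rule, whichever optimal semi-matching it computes and however it breaks ties.*

1. *Every adversary strategy causes at most $D_k$ errors.*
2. *Some strategy causes at least $\sum_{i<k}\max\{d_i-2,0\}\ge D_{k-1}-2(k-1)$ errors.*

The difficulty in Part 1 is that adversaries may own true copies and lose the comparison on purpose. We show that, however they do this, the workers of load above $d_j$ together own at most $D_{j-1}$ true copies.

Theorem 5 determines the worst case of the rule up to an additive $d_k+2(k-1)$. That worst case can be far from optimal.

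**Example 6** Take $N$ honest workers and one task for each $r$-subset of them. Then $m=\binom Nr$ and $f(j)=\binom jr$. The surplus filter makes at most $\binom kr\le(k/N)^r m$ errors. The hard-penalty rule can be forced to make at least $(k-1)(m/N-2)$, because $D_{k-1}\ge(k-1)m/N$. For $N=100$, $r=3$ and $k=10$, the worst case of the surplus filter is exactly $84$, while that of the hard-penalty rule is at least $14{,}535$.

In particular, the constant-factor optimality that JSV derive for distinct $d_i$ does not extend to all graphs.

### 4.3 Rules tailored to the instance

An operator who knows something about the instance may prefer to give up soundness.

**Theorem 7 (Accuracy of priced aggregation)** *If $f(j)\le\alpha+\lambda j$ for all $j$, then priced aggregation $R_\lambda$ satisfies, for every $k$,*
$$\mathrm{Aff}(R_\lambda,\mathcal B_H,k)\le\tfrac12(\alpha+\lambda k).$$

Let $\hat f$ be the least concave majorant of $f$ on $[0,|H|]$.

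**Corollary 8 (Tightness of the JSV lower bound)** *For a suitable $\lambda$,*
$$L\le\mathrm{Aff}(R_\lambda,\mathcal B_H,k)\le\tfrac12\hat f(k)\le\tfrac12D_k.$$
*Moreover, $\frac12\hat f(k)$*

1. *equals $L$ if $d_k\ge d_{k+1}+2$;*
2. *is at most $\frac{k}{k-1}L$ if $k\ge2$ and $d_1,\dots,d_{|H|}$ are distinct;*
3. *is at most $L+s/2$ if each component of $\mathcal B_H$ has at most $s$ tasks.*

Thus $L$ is the exact minimax value over all rules whenever $\hat f(k)=f(k)$. In the distinct-degree case treated by JSV, their constant factor improves to $k/(k-1)$.

### 4.4 Honest workers who make mistakes

Let $\mathrm{Aff}_\beta$ be defined like $\mathrm{Aff}$, with the maximum also taken over all ways for each honest worker $h$ to make at most $b_h$ mistakes. For real $j,\gamma\ge0$, define
$$F(j,\gamma)=\max\bigl\{|T|:\ T\subseteq\mathcal T,\ \text{at most }j\text{ honest workers }h\text{ have }|T\cap\mathcal T_h|>\gamma b_h\bigr\}.$$
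When $\beta\equiv0$, we have $F(k,\gamma)=f(k)$.

**Theorem 9 (Accuracy of the credit filter)** *For any finite label set with at least two elements:*

1. *Every rule satisfies $\mathrm{Aff}_\beta(R,\mathcal B_H,k)\ge\frac12F(k,2)$.*
2. *The credit filter runs in polynomial time and makes at most $F\bigl(\frac{c}{c-2}k,\ c+1\bigr)$ errors.*
3. *If $|N(t)|\le r$ for all $t$ and $c=4r$, it makes at most $5r^2F(k,2)$ errors.*

The degree bound in Part 3 concerns only honest labels, and the algorithm does not need $k$.

Suppose instead that honest workers err independently, with probability at most $\eta$ per task. Take $\beta(l)=\lceil\eta l+\sqrt{(l/2)\ln(n/\delta)}\,\rceil$. By Hoeffding's inequality and a union bound, Parts 2 and 3 then hold with probability at least $1-\delta$. The lower bound in Part 1 applies only to worst-case mistakes.

## 5. Conclusions

We determined the worst-case damage that sophisticated adversaries can inflict on the best sound rule, and showed that one efficient rule attains it on every instance. We also proved the conjectured bound for the hard-penalty rule and extended the analysis to imperfect honest workers.

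Two questions remain open. For rules tailored to both $\mathcal B_H$ and $k$, the minimax value lies between $L$ and $\min\{V,\hat f(k)/2\}$, and we do not know whether it always equals $L$. We also do not know whether the factor $10r^2$ given by Theorem 9 can be replaced by an absolute constant in polynomial time.

## Appendix A. Proofs of the theorems

### A.1 Proof of Theorem 3

We use the following observation twice. Suppose two scenarios give the same response matrix up to the order of its rows, and their true labels differ on a set $T$. The output has the same distribution in both, so the two expected numbers of errors sum to at least $|T|$.

The first lemma extends the argument of JSV's Theorem 12 to randomized rules and imperfect workers.

**Lemma 10** *Every rule satisfies $\mathrm{Aff}_\beta(R,\mathcal B_H,k)\ge F(k,2)/2$. In particular, $\mathrm{Aff}(R,\mathcal B_H,k)\ge f(k)/2$.*

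**Proof** Let $T$ attain $F(k,2)$, and let $S$ be the set of at most $k$ honest workers with $|T\cap\mathcal T_h|>2b_h$. Let $y\equiv+1$, and obtain $y'$ by flipping $y$ on $T$.

Each $h\in H\setminus S$ reports $-1$ on $\lfloor|T\cap\mathcal T_h|/2\rfloor$ tasks of $T\cap\mathcal T_h$, and $+1$ on her other tasks. She makes at most $b_h$ mistakes under either $y$ or $y'$.

Give each $h\in S$ her own adversary, who labels exactly $\mathcal T_h$. Worker $h$ follows whichever of $y,y'$ is true, and her adversary follows the other. Unused adversaries give no labels. The two scenarios produce the same rows, so the observation applies. ∎

Now choose $S\subseteq H$ with $|S|=k-1$ and $e(S)=f(k-1)$, and put $T=\{t:N(t)\subseteq S\}$. Let $y$ and $y'$ differ exactly on $T$. Consider the matrix in which the workers of $H$ follow $y$, and $k$ further workers $A$ label every task according to $y'$. This is a scenario for $(\mathcal B_H,k)$ with truth $y$.

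No worker of $H\setminus S$ labels a task of $T$, so all of $H'=(H\setminus S)\cup A$ agrees with $y'$. Let $\mathcal B'$ be the assignment graph of $H'$. Every task has at least $k$ labels from $H'$, and $|H'|>k-1$. The same matrix is thus a scenario for $(\mathcal B',k-1)$, with truth $y'$ and adversaries $S$. The observation gives the first inequality of the theorem.

A sound rule has $\mathrm{Aff}(R,\mathcal B',k-1)=0$, and hence $\mathrm{Aff}(R,\mathcal B_H,k)\ge f(k-1)$. Lemma 10 supplies the other term of $V$. ∎

### A.2 Proof of Theorem 4

The next lemma collects standard facts about critical sets (Zhang, 1990; Levit and Mandrescu, 2011). We include a proof for completeness.

**Lemma 11** *There is a set $Z$ of maximum surplus contained in every other such set, and it can be found in polynomial time. With $Y=W\setminus(Z\cup\Gamma(Z))$:*

*(a) $Z$ is independent;*

*(b) every nonempty $X\subseteq\Gamma(Z)$ has $|\Gamma(X)\cap Z|\ge|X|+1$;*

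*(c) every $X\subseteq Y$ has $|\Gamma(X)\cap Y|\ge|X|$.*

**Proof** Take a left and a right copy of $W$, and join left $v$ to right $w$ whenever $vw$ is an edge of $G$. Fix a maximum matching, and let $U$ be its set of unmatched left vertices. For a set $X$ of left vertices, $\Gamma(X)$ contains the partners of $X\setminus U$. Hence $\mathrm{sur}(X)\le|U|$, with equality exactly when $U\subseteq X$ and all of $\Gamma(X)$ is matched into $X$.

Let $Z$ be the set of left vertices reachable from $U$ by alternating paths. There is no augmenting path, so $Z$ meets both conditions. By induction along these paths, every set meeting both conditions contains $Z$.

(a) The set $Z'=Z\setminus\Gamma(Z)$ has $\Gamma(Z')\subseteq\Gamma(Z)\setminus Z$. Thus $\mathrm{sur}(Z')\ge\mathrm{sur}(Z)$, which forces $Z'=Z$.

(b) The set $Z'=Z\setminus\Gamma(X)$ is a proper subset of $Z$, and $\Gamma(Z')\subseteq\Gamma(Z)\setminus X$. Therefore
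$$\mathrm{sur}(Z)>\mathrm{sur}(Z')\ge\mathrm{sur}(Z)-|\Gamma(X)\cap Z|+|X|.$$

(c) No edge joins $X$ to $Z$. Therefore $\mathrm{sur}(Z)\ge\mathrm{sur}(Z\cup X)=\mathrm{sur}(Z)+|X|-|\Gamma(X)\cap Y|$. ∎

Fix any $y$ and $\sigma$. Put $H_1=H\cap\Gamma(Z)$ and $H_2=H\cap Y$. The distrusted honest workers form the set $S=H_1\cup(H_2\setminus I)$. A task with a trusted honest worker is labeled correctly, so there are at most $e(S)$ errors.

All neighbors of an honest worker in $G$ are adversaries. Lemma 11(b) and (c) therefore give
$$|H_1|\le|A\cap Z|-\mathbf 1[H_1\ne\emptyset],\qquad |H_2|\le|A\cap Y|.\tag{4}$$
Since $Z$ and $Y$ are disjoint, $|S|\le k$. So there are never more than $f(k)$ errors, and the rule is sound. We now distinguish three cases.

*Case 1: $H_1\ne\emptyset$.* By (4), $|S|\le k-1$, so there are at most $f(k-1)$ errors.

*Case 2: $H_1=\emptyset$ and $G[Y]$ is not bipartite.* The set $S$ consists of the honest vertices deleted in Step 3. As $H$ is independent, the odd cycle has strictly more adversaries than honest workers. Each matching edge has at least as many adversaries as honest workers. These pieces are disjoint, so again $|S|\le k-1$.

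*Case 3: $H_1=\emptyset$ and $G[Y]$ is bipartite.* The set $S$ is $H\cap Y_1$ or $H\cap Y_2$, with equal probability. No nonempty $N(t)$ lies in both sets. The expected number of errors is thus at most
$$\tfrac12\bigl(e(H\cap Y_1)+e(H\cap Y_2)\bigr)\le\tfrac12e(H_2)\le\tfrac12f(k).$$

Hence $\mathrm{Aff}(R^*,\mathcal B_H,k)\le V(\mathcal B_H,k)$, and Theorem 3 gives equality. Steps 2 to 4 take polynomial time. Finally, this proof does not depend on the number of labels, and the constructions in A.1 need only two. ∎

### A.3 Proof of Theorem 5

For a semi-matching $M$, call $v\to w$ an *$M$-step* if $v$ owns a task (or copy) adjacent to $w$. The next lemma is due to Harvey et al. (2003).

**Lemma 12** *If $M$ is optimal and $w$ is reachable from $v$ by $M$-steps, then $\ell(w)\ge\ell(v)-1$.*

**Proof** Assume $w\ne v$. Take a path with distinct workers and pass one task along each step. The cost changes by $\ell(w)+1-\ell(v)$, which must be nonnegative. ∎

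We also use a fact about finite directed multigraphs. Call outdegree minus indegree the *excess* of a vertex. Every vertex of positive excess can reach one of negative excess, because the set reachable from it has total excess at most zero. Symmetrically, every vertex of negative excess can be reached from one of positive excess.

#### Part 1. Upper bound

Fix a strategy. Let $M$ be the semi-matching computed by the rule, with loads $\ell$. Each split task has a *true copy*, adjacent to all of $N(t)$, and a *false copy*, adjacent only to adversaries.

**Lemma 13** *Some optimal semi-matching $M_H$ of $\mathcal B_H$ has loads $d(h)\ge\ell(h)$ for all $h\in H$.*

**Proof** Let $T'$ be the set of tasks whose true copy has an honest owner in $M$, and denote that owner by $M(t)$. Choose an optimal $M_H$ that agrees with $M$ on as many tasks of $T'$ as possible. Draw an arc $M(t)\to M_H(t)$ for each $t\in T'$ on which they differ. Every arc is an $M$-step, and each $h\in H$ has excess at least $\ell(h)-d(h)$.

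Suppose $\ell(h)>d(h)$. Then a simple path leads from $h$ to a worker $h'$ of negative excess, for whom $\ell(h')<d(h')$. By Lemma 12,
$$d(h')\ge\ell(h')+1\ge\ell(h)\ge d(h)+1.$$
In $M_H$, reassign each task $t$ on the path to $M(t)$. Worker $h$ gains one task, $h'$ loses one, and other loads are unchanged. The cost changes by $d(h)+1-d(h')\le0$, while the agreement with $M$ increases. This contradicts the choice of $M_H$. ∎

**Lemma 14** *Let $\theta\ge0$ be an integer and $p=|\{i:d_i>\theta\}|$. The workers with $\ell(w)>\theta$, honest or not, together own at most $D_p$ true copies.*

**Proof** Suppose these workers own $X$ true copies and that $g$ of these workers are honest. Lemma 13 gives $g\le p$.

Let $C$ consist of these workers and everyone reachable from them by $M$-steps, and put $S=C\cap H$. By Lemma 12, every load in $C$ is at least $\theta$. So $|S|-g$ members of $S$ have load exactly $\theta$, and all the copies they own are true.

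If the true copy of $t$ has its owner in $C$, then $N(t)\subseteq S$, because $C$ is closed under $M$-steps. With (1), this gives
$$X+\theta(|S|-g)\le e(S)\le D_{|S|}\le\theta|S|+\sum_{i\le p}(d_i-\theta).$$
Hence $X\le D_p-\theta(p-g)\le D_p$. ∎

Order the adversaries so that $\ell(a_1)\ge\dots\ge\ell(a_k)$. Let $j$ be the largest index with $\ell(a_j)>d_j$, or $j=0$ if there is none. Unanimous tasks are labeled correctly, so every wrong task has a false copy owned by some $a_i$.

The wrong tasks with $i>j$ number at most $\sum_{i=j+1}^k\ell(a_i)\le D_k-D_j$. This finishes the proof if $j=0$.

Otherwise, consider a wrong task with $i\le j$. The owner of its true copy has load at least $\ell(a_i)\ge\ell(a_j)>d_j$. Apply Lemma 14 with $\theta=d_j$, for which $p\le j-1$. There are at most $D_{j-1}$ such tasks. The total is at most $D_k-D_j+D_{j-1}\le D_k$. ∎

#### Part 2. Lower bound

**Lemma 15** *Let $M_H$ and $M'$ be optimal semi-matchings of $\mathcal B_H$. If the owner of $t$ in $M_H$ has load $d$, then its owner in $M'$ has $M'$-load at least $d-1$.*

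**Proof** Let $C$ consist of $M_H(t)$ and all workers reachable from it by $M_H$-steps. Every member of $C$ has $M_H$-load at least $d-1$. For each task $t'$ with $M_H(t')\in C$, draw an arc $M'(t')\to M_H(t')$, allowing loops. Both ends lie in $C$, and the arc is an $M'$-step. The indegree of a vertex equals its $M_H$-load, and its outdegree is at most its $M'$-load.

Suppose some $h\in C$ has $M'$-load at most $d-2$. Then $h$ has negative excess, so it is reachable from a vertex of positive excess. That vertex has $M'$-load at least $d$, contradicting Lemma 12 for $M'$. Since $M'(t)\in C$, the claim follows. ∎

Fix an optimal $M_H$ in which $h_i$ has load $d_i$. For $i<k$, adversary $a_i$ gives wrong labels to $\max\{d_i-2,0\}$ of the tasks of $h_i$ and labels nothing else. Adversary $a_k$ gives wrong labels to all remaining tasks.

Every task is now split, and every false copy has exactly one neighbor. On the true copies, the rule must compute an optimal semi-matching of $\mathcal B_H$. For a task labeled by $a_i$ with $i<k$, the false copy has an owner of load $d_i-2$. By Lemma 15, the true copy has an owner of load at least $d_i-1$. All these tasks are therefore labeled wrongly. ∎

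### A.4 Proof of Theorem 7

We first show that $\min_{\mathcal P}\max_{\mathcal Q}\Psi\le0$. By the minimax theorem, it suffices to answer each $(q,x)\in\mathcal Q$ with a point of $\mathcal P$ at which $\Psi\le0$.

Let $\varphi(a)=\min\{1,a/(1-a)\}$, with $\varphi(1)=1$. This function is nondecreasing on $[0,1]$ and satisfies $(1-a)\varphi(a)=\min\{a,1-a\}$. Put
$$\rho_w=\varphi(x_w),\qquad u_t^s=\varphi(q_t^{-s}),$$
and let $p_t$ put all its mass on a label $s$ that maximizes $q_t^s$. For $w\in W_t^s$ we have $q_t^{-s}\le x_w$, so $u_t^s\le\rho_w$. The point thus lies in $\mathcal P$.

For each task,
$$\sum_s2q_t^sp_t^{-s}=2\min\{q_t^+,q_t^-\}=\sum_sq_t^su_t^s.$$
For each worker, $(1-x_w)\rho_w\le x_w$. Hence $\Psi\le0$.

Now let $(p,u,\rho)$ be the point chosen by the algorithm. The actual scenario gives a point of $\mathcal Q$, namely $q_t^s=\mathbf 1[y_t=s]$ and $x_w=\mathbf 1[w\in A]$. At this point, $\Psi\le0$ reads
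$$2\sum_tp_t^{-y_t}\le\lambda k+\sum_tu_t^{y_t}-\lambda\sum_{h\in H}\rho_h.$$
The left side is twice the expected number of errors. Put $S_\tau=\{h\in H:\rho_h>\tau\}$. Since $u_t^{y_t}\le\min_{h\in N(t)}\rho_h$,
$$\sum_tu_t^{y_t}-\lambda\sum_{h\in H}\rho_h\le\int_0^1\bigl(e(S_\tau)-\lambda|S_\tau|\bigr)\,d\tau\le\alpha.\qquad∎$$

#### A.4.1 Proof of Corollary 8

The function $\hat f$ is concave, nondecreasing and piecewise linear. Apply Theorem 7 to a linear piece through $(k,\hat f(k))$, whose slope is rational and nonnegative. This gives the bound $\hat f(k)/2$. The sequence $D_j$ is concave and dominates $f$, so $\hat f(k)\le D_k$. The lower bound is Lemma 10.

For Parts 1 and 2, let $h_i$ have load $d_i$ in an optimal semi-matching. Suppose $j\le k$ and $d_j\ge d_{k+1}+2$. By Lemma 12, every task owned by $h_1,\dots,h_j$ has all its honest workers among $h_1,\dots,h_k$. Hence $f(k)\ge D_j$. Taking $j=k$ proves Part 1. Taking $j=k-1$ and using $D_k\le\frac k{k-1}D_{k-1}$ proves Part 2.

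For Part 3, the definition of $\hat f$ gives a random set $S\subseteq H$ with $\mathbb E|S|\le k$ and $\mathbb E\,e(S)=\hat f(k)$. Both $|S|$ and $e(S)$ are additive over components. Maximizing $\mathbb E\,e(S)$ subject to $\mathbb E|S|\le k$ is therefore a linear program in the marginal distributions of $S$ on the components.

Besides nonnegativity, this program has one constraint per component and one budget constraint. A basic optimal solution is thus deterministic on all components but at most one. Replace $S$ by the empty set on that component. The resulting set has at most $k$ workers and $e$-value at least $\hat f(k)-s$. ∎

### A.5 Proof of Theorem 9

Part 1 is Lemma 10.

#### Part 2. Analysis of the credit filter

*Steps 3 and 4 are well defined.* If no dispute joins two live workers, take $z=0$. Otherwise, put $g_{wt}(\omega)=c\,b_w\omega(w,t)-\omega(w)$. Infeasibility of (2) means that $\max_{w,t}g_{wt}(\omega)>0$ for every distribution $\omega$ on the disputes between live workers.

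By the minimax theorem, some $z\ge0$ has $\sum_{w,t}z_{wt}g_{wt}(\omega)>0$ for every such $\omega$. When $\omega$ is concentrated on one dispute, this sum is the left side of (3). Rescaling $z$ gives (3).

In each instance of (3), at least one of the two terms is positive. Every dispute between live workers therefore loses a label, and the remaining labels are consistent.

*Running time.* Each round of Step 2 exhausts a worker's credit, so there are at most $n$ rounds. The linear programs (2) and (3) depend only on the input and the live set, so they yield solutions of polynomial bit length. The step sizes $\varepsilon$ solve a triangular linear system whose coefficients are the values $\omega(w)$, with one equation for a worker exhausted in each round. They too have polynomial bit length.

*Few honest workers are exhausted.* Fix a round. Let $\omega_{HH}$ be the weight of disputes between two honest workers, and $\omega_{HA}$ the weight of those between an honest worker and an adversary. Write $\omega(X)=\sum_{w\in X}\omega(w)$.

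A dispute between honest workers involves a mistaken honest label. By (2), the at most $b_h$ mistaken labels of $h$ carry total weight at most $\omega(h)/c$. Thus $\omega_{HH}\le\omega(H)/c$, and
$$\omega(H)=\omega_{HA}+2\omega_{HH}\le\omega(A)+\tfrac2c\,\omega(H).$$
So in each round the honest workers lose at most $\frac c{c-2}$ times as much credit as the adversaries. The adversaries start with total credit $k$. Hence at most $\frac c{c-2}k$ honest workers are exhausted.

*Live honest workers see few errors.* A live worker $w$ has at most $c\,b_w$ labels discarded. Indeed, if any is discarded then $b_w,z_w>0$, and each discarded label has $z_{wt}>z_w/(c\,b_w)$.

Let $T$ be the set of wrongly labeled tasks, and let $h$ be live and honest. On each task of $T\cap\mathcal T_h$, her label was either discarded or mistaken. Hence $|T\cap\mathcal T_h|\le(c+1)b_h$. It follows that $|T|\le F\bigl(\frac c{c-2}k,c+1\bigr)$.

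#### Part 3. Comparison with the lower bound

Let $c=4r$, and let $T$ attain $F\bigl(\frac c{c-2}k,c+1\bigr)$. Let $S$ be the set of honest workers with $|T\cap\mathcal T_h|>(c+1)b_h$. Then $|S|-k\le2|S|/c=|S|/(2r)$.

If $|S|>k$, take the $|S|-k$ members of $S$ with the fewest tasks in $T$. Since $\sum_{h\in S}|T\cap\mathcal T_h|\le r|T|$, they label at most $|T|/2$ tasks of $T$. Remove these workers from $S$ and these tasks from $T$. If $|S|\le k$, remove nothing. We obtain sets $S'$ and $T'$ with
$$|S'|\le k,\qquad|T'|\ge|T|/2,\qquad|T'\cap\mathcal T_h|\le(c+1)b_h\ \text{ for all }h\in H\setminus S'.$$

Choose $T''\subseteq T'$ maximal subject to $|T''\cap\mathcal T_h|\le2b_h$ for all $h\in H\setminus S'$. Then $|T''|\le F(k,2)$.

By maximality, each task of $T'\setminus T''$ is labeled by some $h\in H\setminus S'$ with $|T''\cap\mathcal T_h|=2b_h$. Such a worker labels at most $(c-1)b_h=\frac{c-1}2|T''\cap\mathcal T_h|$ tasks of $T'\setminus T''$. Summing over these workers gives $|T'\setminus T''|\le\frac{c-1}2\,r\,|T''|$. Therefore
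$$|T|\le2|T'|\le\bigl(2+r(4r-1)\bigr)|T''|\le5r^2F(k,2).\qquad∎$$
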